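\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\act}{{\rm act}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\bf\Large A Short Proof of the Risk Bound for Active Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An active clinical trial learns an individualized treatment rule by enrolling only those patients whose better treatment is still in doubt. Minsker, Zhao and Cheng showed that such a trial, run with kernel estimates and $N$ patients, has risk of order $N^{-(1+\gamma)/(2+d-\gamma)}$ up to logarithms, where $d$ is the intrinsic dimension and $\gamma$ is the margin exponent. We give a short, self-contained proof for the same algorithm. A single application of Markov's inequality validates all the confidence bands at once, so that nets, Bernstein's inequality and the auxiliary estimator of the original proof are not needed. We also obtain an explicit band width and a smaller power of the logarithm.
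\end{abstract}

\section{Introduction}

The better of two treatments often depends on who receives it. An individualized treatment rule (ITR) makes the choice from a patient's covariates. When such a rule is learned from a randomized trial, patients for whom the choice is already clear add cost but little information. \citet{MZC}, henceforth MZC, therefore proposed to recruit in rounds, and only where a confidence band for the treatment contrast still contains zero. Their Theorem 3.1 bounds the risk of the resulting rule.

The original proof has two substantial parts. The first is a sup-norm bound for the kernel estimator. It combines two-sided bounds on kernel moments, a fine net and its cardinality, the oscillation of the estimator between net points, Bernstein's inequality, and union bounds. The second controls the recruitment region by means of a piecewise-constant projection of the contrast, which is given its own band and its own active set.

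We replace the first part by a direct argument. Each round has an exponential statistic $e^{G(x)}$ whose mean is at most $2$ at every covariate value $x$. We integrate it over $x$, add over the rounds, and apply Markov's inequality. Since $G$ is Lipschitz, a large value at even one point would make the integral too large. The statistic is tilted by the bandwidth itself and has no denominator, so there is no parameter to optimize and no ratio whose oscillation must be bounded. The second part reduces to one triangle inequality.

Our work draws on several known ideas. Integrating an exponential statistic instead of maximizing it is the method of mixtures \citep{RS,PKL}. Recovering the maximum from the mass of a small neighborhood is the device in the analysis of universal portfolios by \citet{BK}; see also \citet{Spokoiny} on suprema of exponentially normalized random fields. Here the mixing measure is the covariate distribution, and the required mass bound is already an assumption of the theorem. The doubling scheme and the geometric sum for its cost come from \citet{Minsker} and MZC, and the margin step is that of \citet{AT}. \citet{LCK} reach the same power of $N$ in classification. We argue as they do that a sign, once settled, is correct, and that smoothness keeps unsettled cells near the decision boundary; compare \citet{PR} for bandits. Their learner may request labels at points of its own choosing, however, so their analysis does not cover kernel estimates built from randomly recruited patients.

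Section \ref{sec:method} describes the trial, Section \ref{sec:theory} states the theorem, and Section \ref{sec:disc} comments on the argument. The complete proof is in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Optimal Individual Treatment Rule}

A patient has covariates $X\in\mathbb R^p$, with law $\Pi$ and support $\X$. The patient receives a treatment $A\in\{-1,1\}$ chosen by a fair coin, and has outcome $R$. Write $\eta_j(x)=\E[R\mid A=j,X=x]$. The \emph{contrast} is $f^*=\eta_1-\eta_{-1}$, so that
\[
f^*(x)=\E[Y\mid X=x],\qquad Y:=2AR.
\]
An ITR $D:\X\to\{-1,1\}$ has value $V(D)=\E\,\eta_{D(X)}(X)$. The value is largest for $D^*=\sign f^*$, where $\sign 0=1$, and
\begin{equation}\label{eq:regret}
V(D^*)-V(D)=\int_{\{D\ne D^*\}}|f^*|\,d\Pi .
\end{equation}

\subsection{Active Clinical Trials}

Fix a budget $N\ge2$, a level $\alpha\in(0,1)$, a kernel $K$, and finite Borel partitions $\T_1=\{\X\},\T_2,\ldots$ of $\X$ into \emph{cells}. As in the analysis of MZC, $\Pi$ is known. For $k\ge0$, set
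\[
N_k=2^{k+1}\lfloor\sqrt N\rfloor,\quad
\lambda_k=\log(N/\alpha)+d\log N_k,\quad
h_k=(\lambda_k/N_k)^{1/(d+2)},\quad
\delta_k=4Ch_k,
\]
with $d$ and $C$ as in Section \ref{sec:theory}. Fix any integers $m_k\ge1$ such that
\begin{equation}\label{eq:level}
\min(h_{k+1},1/2)\le 2^{-m_k}\le 2h_k .
\end{equation}
Since $h_k$ decreases, $m_k=\max(1,\lfloor\log_2(1/h_k)\rfloor)$ is one such choice.

\medskip\noindent{\bf Algorithm 1 (MZC).} Start with $\act_0=\X$. Round $k=0,1,\ldots$ has four steps.
\begin{enumerate}
\item Recruit $n_k=\lfloor N_k\Pi(\act_k)\rfloor$ new patients independently from $\Pi_k=\Pi(\cdot\mid\act_k)$. Randomize them and record $(X_i,Y_i)$, $i\le n_k$.
\item Keep $\widehat f_k=\widehat f_{k-1}$ outside $\act_k$. For $x\in\act_k$, with $0/0=0$, put
\begin{equation}\label{eq:est}
\widehat f_k(x)=\frac{\sum_{i=1}^{n_k}Y_i\,K((x-X_i)/h_k)}{n_k\int K((x-y)/h_k)\,d\Pi_k(y)} .
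\end{equation}
\item Let $AS_{k+1}$ consist of those $x\in\act_k$ for which the sign is not constant on the interval $[\widehat f_k(x)-\frac32\delta_k,\widehat f_k(x)+\frac32\delta_k]$. Let $\act_{k+1}$ be the union of the cells of $\T_{m_k}$ that meet $AS_{k+1}$.
\item If $\act_{k+1}=\emptyset$ or $n_0+\dots+n_k\ge N$, stop, set $\tau=k$, and return $\widehat D=\sign\widehat f_\tau$.
\end{enumerate}

Formula \eqref{eq:est} is the estimator analyzed in Appendix A.2 of MZC, with the two arms combined. We have spelled out two points that are implicit there. The estimate is frozen outside $\act_k$, as in their definition of the band. Also, they do not give a formula for $m_k$, and \eqref{eq:level} lists the two properties of it that their proof uses.

\section{Theoretical Analysis}\label{sec:theory}

Let $B(x,r)$ denote the closed Euclidean ball. We use the following conditions.
\begin{description}
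\item[(A0)] The functions $\eta_1$ and $\eta_{-1}$ are $L$-Lipschitz.
\item[(A1)] $|R|\le M$ almost surely.
\item[(A2)] The kernel $K\ge0$ is $L_K$-Lipschitz, vanishes outside $B(0,R_K)$, and is at least $\ell_K>0$ on $B(0,1)$.
\item[(A3)] There are $d\ge1$ and $K_1,c_1>0$ such that, for all $m$ and all $T\in\T_m$,
\[
\diam T\le K_12^{-m},\qquad \Pi(B(x,r)\cap T)\ge c_1r^d\quad\text{for } x\in T,\ 0<r\le2^{-m}.
\]
\item[(A4)] $\Pi(|f^*|\le t)\le K_2t^\gamma$ for all $t>0$, where $0<\gamma<d+2$.
\end{description}
These are the assumptions of MZC, except that their (A3) also requires nested partitions and a matching upper bound on the mass. The restriction $\gamma<d+2$ is implicit in their rate, and it includes the range $\gamma\le d$ that they single out.

\begin{thm}\label{thm:main}
Assume {\rm(A0)--(A4)}, and let
\[
C\ge C_0:=\frac{LR_K+M}{2}+\frac{2^{d+1}M\|K\|_\infty}{c_1\ell_K}.
\]
Then, with probability greater than $1-\alpha$, the output of Algorithm 1 obeys
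\begin{equation}\label{eq:main}
|V(\widehat D)-V(D^*)|\le\widetilde C\left(\frac{\log(N/\alpha)}{N}\right)^{\frac{1+\gamma}{2+d-\gamma}},
\end{equation}
where $\widetilde C$ depends only on $C$, the kernel, and the constants in {\rm(A0)--(A4)}. The bound also holds with $N$ replaced by the number $N'=n_0+\dots+n_\tau$ of patients actually randomized.
\end{thm}

In Theorem 3.1 of MZC, $C$ is a sufficiently large constant that is not computed, and the logarithm carries the exponent
\[
\theta=\frac{(4+2d-\gamma)(1+\gamma)}{(2+d)(2+d-\gamma)}=\frac{1+\gamma}{2+d-\gamma}+\frac{1+\gamma}{2+d}.
\]
Since $\log(N/\alpha)\ge\log2$, inequality \eqref{eq:main} implies their bound. As in their result, the algorithm does not use $\gamma$.

\section{Discussion}\label{sec:disc}

The proof accounts for both terms in the bandwidth chosen by MZC. The term $\log(N/\alpha)$ is the cost of Markov's inequality for a sum over at most $N$ rounds. The term $d\log N_k$ is the cost of restricting an integral to a ball of radius $1/N_k$. The smaller power of the logarithm is not due to the mixture argument: it comes from keeping the exact exponent when the budget inequality is inverted.

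The main text of MZC presents a ratio estimator, which their Appendix replaces by \eqref{eq:est} for the analysis. Remark 1, after the proof, shows that the theorem also holds for the ratio estimator with bandwidth $h_k$. Like theirs, our result does not address locally selected bandwidths or the Gaussian process variant.

\appendix
\section{Technical Proofs}

We write $\lesssim$ for an inequality up to a constant with the same dependence as $\widetilde C$. Dividing $R$, $L$ and $C$ by $2M$, and $K$ by $\|K\|_\infty$, changes no decision of the algorithm. We may thus assume that
\[
|Y|\le1,\qquad 0\le K\le1,\qquad \delta_k\ge(2LR_K+b)h_k,\quad\text{where } b:=1+\frac{2^{d+2}}{c_1\ell_K}.
\]
The risk is then at most $1$. By enlarging $\widetilde C$, we may also assume that $N$ exceeds any given constant that does not depend on $\alpha$.

\subsection{Intrinsic dimension and the size of a round}

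The set $\act_k$ is a union of cells, so (A3) and \eqref{eq:level} give
\begin{equation}\label{eq:mass}
\Pi(B(x,h_k)\cap\act_k)\ge c_1\min(h_k,1/2)^d,\qquad x\in\act_k .
\end{equation}
As $h_k\ge N_k^{-1/(d+2)}$, every round that is run has $N_k\Pi(\act_k)\ge c_12^{-d}N_k^{2/(d+2)}$. For large $N$ this is at least $1$, and hence
\begin{equation}\label{eq:size}
n_k\ge\tfrac12N_k\Pi(\act_k)\gtrsim N_k^{2/(d+2)} .
\end{equation}
In particular $n_k\ge1$, so there are at most $N$ rounds. Moreover $n_k<N$ for $k<\tau$, so \eqref{eq:size} gives $\log N_\tau\lesssim\log N$. Therefore
\begin{equation}\label{eq:log}
\lambda_k\lesssim\lambda:=\log(N/\alpha),\qquad k\le\tau .
\end{equation}

\subsection{Properties of the kernel estimate}

\begin{lemma}\label{lem:band}
With probability greater than $1-\alpha$, we have $|\widehat f_k(x)-f^*(x)|\le\delta_k$ for all $k\le\tau$ and all $x\in\act_k$.
\end{lemma}

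\begin{proof}
The earlier rounds determine whether round $k$ is run, and they determine $\act_k$. Let $\E_k$ denote expectation given these rounds, and let $(X,Y)$ be an observation from round $k$. Write $n=n_k$, $h=h_k$ and $w_x(y)=K((x-y)/h)$. For $x\in\X$, define
\[
q(x)=\E_k w_x(X),\qquad g(x)=\E_k[Yw_x(X)],\qquad Z(x)=\sum_{i=1}^n\big(Y_iw_x(X_i)-g(x)\big).
\]
On $\act_k$ we have $\widehat f_k=g/q+Z/(nq)$. The ratio $g(x)/q(x)$ is a weighted average of $f^*$ over $B(x,R_Kh)$, so it is within $2LR_Kh$ of $f^*(x)$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\frac{|Z(x)|}{nq(x)}\le bh,\qquad x\in\act_k .
\end{equation}
If $h>1/2$, this always holds, since $|Z|\le2n$, and $q\ge c_1\ell_K2^{-d}$ on $\act_k$ by \eqref{eq:mass}. For the rounds with $h\le1/2$, consider
\[
G_k(x)=h|Z(x)|-nh^2q(x),\qquad x\in\X .
\]

\emph{The integral of $e^{G_k}$ is small.} We have $e^u\le1+u+u^2$ for $|u|\le1$, and $(Yw_x(X))^2\le w_x(X)$. Hence
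\[
\E_ke^{\pm hYw_x(X)}\le1\pm hg(x)+h^2q(x)\le e^{\pm hg(x)+h^2q(x)} .
\]
Multiplying over the $n$ patients and adding the two signs gives $\E_ke^{G_k(x)}\le2$. There are at most $N$ rounds, so by Fubini's theorem
\[
W:=\sum_{k\le\tau:\ h_k\le1/2}\ \int e^{G_k}\,d\Pi
\]
has mean at most $2N$. By Markov's inequality, $P(W>2N/\alpha)<\alpha$. Suppose from now on that $W\le2N/\alpha$.

\emph{Hence $G_k$ is small everywhere.} The map $x\mapsto hw_x(y)$ is $L_K$-Lipschitz for each $y$, so $G_k$ is $3L_Kn$-Lipschitz. As $n\le N_k$, we get $G_k\ge G_k(x)-3L_K$ on $B(x,1/N_k)\cap\X$. By (A3) with $m=1$, this set has mass at least $c_1N_k^{-d}$. Thus, for every $x\in\X$,
\[
c_1N_k^{-d}\,e^{G_k(x)-3L_K}\le W\le2N/\alpha .
\]
Taking logarithms gives $G_k(x)\le\lambda_k+3L_K+\log(2/c_1)\le2\lambda_k$, because $N$ is large.

Finally, for $x\in\act_k$, inequalities \eqref{eq:mass} and \eqref{eq:size} give
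$nh^2q(x)\ge\frac12c_1\ell_KN_kh^{d+2}=\frac12c_1\ell_K\lambda_k$. Consequently
\[
\frac{|Z(x)|}{nq(x)}=h\left(1+\frac{G_k(x)}{nh^2q(x)}\right)\le h\left(1+\frac4{c_1\ell_K}\right)\le bh .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma \ref{lem:band}. We may assume that $\widehat D\ne D^*$ somewhere on $\X$, since otherwise the risk is zero.

\emph{Errors occur only near the boundary.} Let $x$ be any point with $\widehat D(x)\ne D^*(x)$, and let $k\le\tau$ be the last round with $x\in\act_k$. Then $\widehat f_k(x)=\widehat f_\tau(x)$ and $f^*(x)$ have different signs, so
\[
|\widehat f_k(x)|+|f^*(x)|=|\widehat f_k(x)-f^*(x)|\le\delta_k .
\]
This puts $x$ in $AS_{k+1}\subseteq\act_{k+1}$, which forces $k=\tau$. Hence $|f^*(x)|\le\delta_\tau$, and \eqref{eq:regret} and (A4) yield
\begin{equation}\label{eq:risk}
0\le V(D^*)-V(\widehat D)\le K_2\delta_\tau^{1+\gamma}\lesssim h_\tau^{1+\gamma}.
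\end{equation}
We have also found that $\act_{\tau+1}\ne\emptyset$. So the trial stopped because $N'\ge N$.

\emph{The budget makes $h_\tau$ small.} Let $k<\tau$. By (A3) and \eqref{eq:level}, each $x\in\act_{k+1}$ lies within $2K_1h_k$ of some $y\in AS_{k+1}$. Therefore
\[
|f^*(x)|\le|f^*(x)-f^*(y)|+|f^*(y)-\widehat f_k(y)|+|\widehat f_k(y)|\le4LK_1h_k+\tfrac52\delta_k\lesssim h_k .
\]
Put $\beta=\gamma/(d+2)<1$. By (A4) and \eqref{eq:log}, $n_{k+1}\lesssim N_{k+1}h_k^\gamma\lesssim\lambda^\beta N_{k+1}^{1-\beta}$. Since $n_0\le N/2$ for $N\ge16$, summing the geometric series gives
\[
N'/2\le n_1+\dots+n_\tau\lesssim\lambda^\beta N_\tau^{1-\beta}.
\]
Using \eqref{eq:log} once more, we obtain
\[
h_\tau^{2+d-\gamma}=(\lambda_\tau/N_\tau)^{1-\beta}\lesssim\lambda/N' .
\]
The right side is at most $\log(N/\alpha)/N$, and also at most $\log(N'/\alpha)/N'$. Substituting into \eqref{eq:risk} proves both claims. \qed

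\bigskip\noindent{\bf Remark 1.} Suppose that \eqref{eq:est} is replaced by $\widehat\eta_1-\widehat\eta_{-1}$, where
\[
\widehat\eta_j(x)=\frac{\sum_iw_x(X_i)I\{A_i=j\}R_i}{\sum_iw_x(X_i)I\{A_i=j\}} .
\]
The proof of \eqref{eq:goal} used nothing about $Y$ except $|Y|\le1$. With $8N$ in place of $2N$, it applies simultaneously to the four variables $I\{A=j\}$ and $(R-\eta_j(X))I\{A=j\}$, $j=\pm1$, for which $g=q/2$ and $g=0$ respectively. If $bh\le1/4$, the denominator of $\widehat\eta_j$ is then at least $nq/4$, so $|\widehat\eta_j-\eta_j|\le LR_Kh+4bh$ on $\act_k$. If $bh>1/4$, this bound is trivial, because both functions take values in $[-1/2,1/2]$. Hence Lemma \ref{lem:band} and Theorem \ref{thm:main} hold for this estimator whenever $C\ge8C_0$.

\end{document}
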